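# Gating is Not Segmenting: The Price of Missing Delimiters in Gated Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated linear attention (GLA) is designed to discard context that has stopped being relevant. Li et al. (2025) showed that it can weight a multitask prompt optimally when delimiters mark the task boundaries, and asked when delimiters are necessary. We answer this for $d$-dimensional in-context regression whose task switches at random times, on average every $T=O(d)$ demonstrations. Gates, keys, values and queries may be arbitrary functions of the token, with unlimited state size and precision. We prove that removing the delimiters costs a layer with $m$ distinct gates at least a fraction $c\,(1+\log m/\log(2+d/T))^{-2}$ of the variance it can explain.

For $T=d^\tau$ with $1/2<\tau<1$, this leads to a sharp picture. With delimiters, one scalar gate is asymptotically Bayes-optimal. Without them, the best scalar gate explains asymptotically half as much, and $d^K$ gates still lose a fraction $\Theta(1/K^2)$. Two layers with three scalar gates recover the loss, and one layer needs $\exp(d^{\Omega(1)})$ gates to match them. When $T$ and the noise variance are proportional to $d$, the loss for fixed $m$ is $\Theta(1/\log^2m)$. The key step shows that the memory of an abandoned task decays like a polynomial of degree $O(\log m)$ in the time since the switch.

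## 1 Introduction

Recurrent architectures such as Mamba (Gu & Dao, 2023), Mamba-2 (Dao & Gu, 2024) and the GLA Transformer (Yang et al., 2023) share one update. On reading a token $z$, they set

$$S\leftarrow G(z)\odot S+v(z)k(z)^\top .\tag{GLA}$$

One motivation for letting the gate $G$ depend on the input is that the model can clear its memory when the context changes.

Li et al. (2025) studied this mechanism through in-context learning (ICL). They showed that GLA implements weighted preconditioned gradient descent (WPGD), and that suitable gates realize the optimal weights on multitask prompts. Their gates obtain the task boundaries from delimiter tokens. Without delimiters their trained models did worse, and they left the explanation open.

There are reasons to think the failure is incidental. The boundaries can be detected from the data, and a wide layer with nonlinear gates can compute high-order statistics of the prompt. We therefore ask:

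> *Can gating find the task boundaries by itself? How many gates is a delimiter worth?*

**Contributions.**

⋄ **GLA with delimiters (§3).** One scalar gate is asymptotically Bayes-optimal when $T=o(d)$. For longer, noisy segments it is asymptotically optimal among all layers with $o(d)$ gates.

⋄ **The price of missing delimiters (§4).** Our main result shows that delimiters help at every width, and that their value decays no faster than the inverse square of the logarithm of the number of gates. It places no restriction on the weights and includes noiseless labels. A construction matches the rate.

⋄ **Depth replaces delimiters (§5).** A first layer can locate the boundaries for a second. This gives an exponential separation between one and two layers on a Gaussian regression problem.

## 2 Problem setup

*Notations.* We write $|\cdot|$ for the Euclidean norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $\|X\|=\|X\|_2$. Tokens are indexed by lag, so $z_1$ is the most recent one.

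**Definition 1 (Switching task model).** Let $\rho=1/T$, and let the *pattern* $s_0,s_1,\dots$ be i.i.d. Bernoulli$(\rho)$. The query task is $\beta=\beta_0\sim\mathcal N(0,I_d)$. If $s_j=0$ then $\beta_{j+1}=\beta_j$. Otherwise $\beta_{j+1}$ is a fresh draw from $\mathcal N(0,I_d)$. The demonstrations are $z_j=(x_j,y_j)$, $j\ge1$, with

$$y_j=x_j^\top\beta_j+\xi_j,\qquad x_j\sim\mathcal N(0,I_d),\qquad \xi_j\sim\mathcal N(0,\sigma^2),$$

all features and noises being independent. The query pair $(x,y)$ is drawn likewise from $\beta$.

A *segment* is a maximal run of one task. The number of demonstrations of the query task is $A=\min\{j:s_j=1\}$, and $\mathbb EA=T-1$. This is a stationary version of the multitask prompt of Li et al., with random segment lengths and only the last segment relevant. In the prompt *with delimiters*, a special token $\diamond$ is inserted at every switch.

**Assumption 1.** For a fixed $\kappa\ge1$, we have $T_0\le T\le\kappa d$ and $0\le\sigma^2\le\kappa d$, where $T_0=T_0(\kappa)$ is a sufficiently large constant.

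This assumption holds throughout. Constants $c,C>0$ depend only on $\kappa$ unless indicated.

**The model class.** Consider (GLA) with any state size and arbitrary maps $G,v,k$. Let the prediction be affine in the final state, with coefficients depending arbitrarily on $x$. Suppose the entries of $G$ comprise $m$ distinct functions $g_1,\dots,g_m$. Thus $m=1$ for scalar gating, $m$ is the number of channels for vector gating, and $m$ never exceeds the state size. Unrolling gives

$$\hat y=u_0(x)+\sum_{j\ge1}\sum_{b=1}^m u_b(x,z_j)W_{b,j-1},\qquad W_{b,n}:=\prod_{i=1}^n g_b(z_i).$$

Projecting onto functions linear in $x$ preserves this form and cannot increase the squared loss. It therefore suffices to study $\hat y=x^\top f$ for the following $f$.

**Definition 2 (Layer with $m$ gates).** A layer with $m$ gates is an estimator

$$f=f_0+\sum_{j\ge1}\sum_{b=1}^m U_b(z_j)W_{b,j-1}.\tag{1}$$

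Here $f_0\in\mathbb R^d$, the $g_b$ are measurable with values in $[-1,1]$, the $U_b$ are square-integrable with values in $\mathbb R^d$, and the series converges in $L^2$. With delimiters, the same formula is applied to the sequence that includes $\diamond$.

The risk is $\mathbb E(y-x^\top f)^2=d+\sigma^2-\Gamma(f)$, where the *gain*

$$\Gamma(f):=d-\|f-\beta\|^2$$

is the variance explained by the context. Let $\Gamma_m^{\rm del}$ and $\Gamma_m^{\rm wo}$ be the suprema of the gain over layers with $m$ gates, with and without delimiters.

Let $f^B$ be the posterior mean of $\beta$ given the demonstrations and the pattern, and let $\Gamma^B$ be its gain. Every function $f$ of these data satisfies

$$\Gamma(f)=\Gamma^B-\|f-f^B\|^2,\qquad \Gamma^B=\|f^B\|^2\le\frac{(T-1)d}{d+\sigma^2}\le T.\tag{2}$$

The inequality is checked in Appendix A.

## 3 What can GLA achieve with delimiters?

Put $M=d+\sigma^2+1$. Let $\theta\in(0,1)$ be the unique solution of

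$$\theta=M(1-\theta)\big(1+(T-1)(1-\theta)\big).$$

Take one gate that equals $\theta$ on demonstrations and $0$ on delimiters. It implements the WPGD estimator

$$f^\star=\sum_{j\le A}w_jx_jy_j,\qquad w_j=(1-\theta)\theta^{j-1},\qquad \Gamma^\star:=\Gamma(f^\star).$$

**Theorem 1 (One gate suffices).**

**T1.** We have $\Gamma^\star\ge cT$ and $\Gamma^\star\ge(1-CT/d)\,\Gamma^B$.

**T2.** If $\sigma^2\ge d/\kappa$, then $\Gamma_m^{\rm del}\le(1+Cm/d)\,\Gamma^\star$ for every $m$.

The proof is in Appendix B. The theorem makes $\Gamma^\star$ the natural target for a model without delimiters.

## 4 The price of missing delimiters

### 4.1 A lower bound at every width

Define

$$D:=2+\frac dT,\qquad k_m:=1+\frac{\log m}{\log D}.$$

**Theorem 2 (Necessity of delimiters).** For every $m\ge1$,

$$\Gamma_m^{\rm wo}\le\Big(1-\frac c{k_m^2}\Big)\Gamma_m^{\rm del}.$$

*Proof sketch.* Resetting a layer at each boundary improves its gain by exactly the squared norm of the interference from earlier tasks. Let $\psi(a)$ measure how much of the old task reaches the output $a$ steps after a switch. At $a=0$ the switch is invisible, so a useful layer has large $\psi(0)$.

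Gates commute, so $\psi(a)$ is a sum of $m$ products of a function of the old task and a function of the new one, each averaged over its task. Demonstrations reveal little about high-degree functions of their task. Together these facts imply that $\psi$ is close to a polynomial in $a$ of degree $O(k_m)$. A polynomial of that degree which is large at $0$ has substantial squared mass on an interval of length $cT$. The full proof is in Appendix C. ∎

**Remark 1.** The bound says that the layer pays as if it needed $T/k_m^2$ demonstrations to notice a switch. It allows arbitrarily large cancellations between channels, since the proof uses only the norm of the total output.

### 4.2 Few gates

When the number of gates is small, we can identify the loss exactly.

**Theorem 3 (Half of the Bayes gain).** If $T\to\infty$ and $mT/d\to0$, then

$$\Gamma_m^{\rm wo}=\big(\tfrac12+o(1)\big)\Gamma^B.$$

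A single constant gate, equal to $1-\rho$, attains this value.

In this regime input dependence contributes nothing to leading order unless there is a delimiter to read. The proof is in Appendix C.3.

### 4.3 A matching construction

**Theorem 4.** Fix an integer $K\ge2$ and suppose $T/\sqrt d\to\infty$. For all large $d$, some layer without delimiters has at most $D^{CK}$ gates and gain at least $(1-C/K^2)\Gamma^\star$.

The layer has gates in $(0,1)$, and every $U_b(z)$ is a multiple of $xy$. It is thus a data-dependent WPGD estimator in the sense of Li et al. It weights each demonstration by a polynomial test of whether the later demonstrations all share one task. The proof is in Appendix D.1.

**Corollary 1 (Inverse square logarithmic law).**

1. Let $T=d^\tau$ with $1/2<\tau<1$, and let $m=\lceil d^K\rceil$ for a fixed $K\ge1$. For large $d$,
$$c_\tau K^{-2}\le 1-\Gamma_m^{\rm wo}/\Gamma^B\le CK^{-2}.$$
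2. Let $T,\sigma^2\in[d/\kappa,\kappa d]$ and fix $m\ge2$. For large $d$,
$$c\,(\log m)^{-2}\le 1-\Gamma_m^{\rm wo}/\Gamma^\star\le C(\log m)^{-2}.$$

*Proof.* The lower bounds follow from Theorem 2, using $\Gamma_m^{\rm del}\le\Gamma^B$ in the first case and T2 in the second. For the upper bounds, apply Theorem 4 with the largest integer $K'$ satisfying $D^{CK'}\le m$, and use T1 in the first case. If $K'<2$, the upper bounds are trivial. ∎

In the second regime, coming within a fraction $\varepsilon$ of one gate with delimiters takes $\exp(\Theta(\varepsilon^{-1/2}))$ gates without them.

## 5 Capabilities of two-layer GLA

We now let the gate of a second layer be a function of the first layer's output at the same token.

**Theorem 5 (Depth replaces delimiters).** Suppose $T\ge d^{1/2+\delta}$ for a fixed $\delta\in(0,1/2]$. There is a two-layer model without delimiters whose gain is at least $(1-C_\delta d^{-\delta/4})\Gamma^\star$. It has two constant gates in the first layer, one scalar gate in the second, and total state size $2d+1$.

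The first layer keeps a short average of $x_jy_j$. After a bias correction, the norm of this average dips following each switch. The second layer treats the dip as a delimiter. The proof is in Appendix D.2.

**Corollary 2 (Exponential separations).** Let $T=d^\tau$ with $1/2<\tau<1$, and let $d$ be large. A single layer without delimiters needs:

- at least $\exp(d^{(1-\tau)/2})$ gates to match $f^\star$;
- at least $\exp(d^{\alpha})$ gates to match the model of Theorem 5 with $\delta=\tau-\frac12$, where $\alpha=\min\{\frac{1-\tau}2,\frac{2\tau-1}{16}\}$.

*Proof.* By T1 and Theorem 5, the two models lose at most fractions $Cd^{\tau-1}$ and $C_\tau d^{-2\alpha}$ of $\Gamma^B$. By Theorem 2, a single layer loses at least $c/k_m^2$. Finally, $\log m\ge(k_m-1)(1-\tau)\log d$. ∎

## 6 Related work

**Gating and nonstationary ICL.** Li et al. (2025) introduced the WPGD view of GLA and posed the question studied here. Qin et al. (2026) analyze a constant forgetting factor under autoregressive task drift. Dudley et al. (2026) study transformers under change points, with varying side information about the change. Arda et al. (2026) show that an exponential kernel is optimal among stationary kernels for cumulative regret, which is close in spirit to our choice of $f^\star$. They also separate softmax attention from sigmoid-gated state-space models on content addressing. To our knowledge, no earlier work bounds the value of boundary information for arbitrary input-dependent gates.

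**Limits of diagonal recurrences.** Cirone et al. (2024) characterize wide diagonal recurrences. They show that the weight of a token ignores the order of later tokens, and that stacking restores expressivity. This symmetry alone does not make delimiters necessary, as Theorem 4 shows. Theorem 2 determines the width needed to work around it. Song (2026) obtains lower bounds for gated recurrences on i.i.d. inputs through the Hankel rank of the averaged transition. In our setting the averaged transition depends on a hidden task, and the model can exploit that dependence.

**Techniques.** Passing from symmetry to a univariate polynomial is the polynomial method (Minsky & Papert, 1969; Nisan & Szegedy, 1994). The closest antecedent of Lemma 3 is Razborov (2003), who combines a trace-norm bound with spectral decay to obtain low-degree approximations in communication complexity. Our constructions use Fejér's kernel, Maurey's sampling argument (Pisier, 1981), and a signal-strength statistic of the kind studied by Kong & Valiant (2018).

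## 7 Discussion

A gated layer can apply good weights once it knows the boundaries, but finding the boundaries is exponentially more expensive for it. A second layer removes this cost.

The lower bounds concern gates that depend on one token and a readout that is affine in the state. They do not cover positional encodings, short convolutions, nonlinear readouts or non-commuting updates such as the delta rule. Our prompts have isotropic features, independent successive tasks and random boundaries. The constant in Theorem 2 is not optimized. The construction in Theorem 4 uses large coefficients and serves to establish sharpness. Whether training finds the two-layer solution remains open.

## A Preliminaries

**Moments.** Given the pattern and the tasks, the vectors $\nu_j:=x_jy_j-\beta_j$ are independent and centered, with covariance

$$(|\beta_j|^2+\sigma^2)I+\beta_j\beta_j^\top .\tag{3}$$

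In particular $\mathbb E|\nu_j|^2=dM$.

Given $A$ and the features $X\in\mathbb R^{A\times d}$ of the last segment, the mean of $|f^B|^2$ is $\sum\lambda/(\lambda+\sigma^2)$, summed over the nonzero eigenvalues of $XX^\top$. Since $\mathbb E[\operatorname{tr}XX^\top\mid A]=Ad$, Jensen's inequality gives the bound in (2). By (2), $\Gamma(f)\ge0$ implies $\|f\|\le2\sqrt T$.

**Regular layers.** Call a layer *regular* if $\sup|g_b|<1$ and each $g_b$ has bounded derivatives of all orders on $\mathbb R^{d+1}$. Replacing every $g_b$ by $rg_b$ multiplies the $j$th term of (1) by $r^{j-1}$. By Abel's theorem, the output converges to $f$ in $L^2$ as $r\uparrow1$. For fixed $r<1$, approximate the gates in probability by smooth compactly supported functions bounded by $r$. The output again converges, by dominated convergence. So upper bounds on the gain need only be proved for regular layers.

**Averaging out earlier segments.** Given $A=t$, the part of the prompt preceding $z_t$ is independent of $(\beta,z_1,\dots,z_t)$, and its law does not depend on $t$. Hence a regular layer of either kind satisfies $\mathbb E[f\mid A=t,\beta,z_1,\dots,z_t]=F_t$, where

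$$F_t=f_0+\sum_{j\le t}\sum_bU_b(z_j)W_{b,j-1}+\sum_b\bar S_bW_{b,t}\tag{4}$$

for constant vectors $\bar S_b$. Without delimiters, $\bar S_b$ is the mean of $S_b^{(t)}=\sum_{j>t}U_b(z_j)\prod_{t<i<j}g_b(z_i)$, and

$$f-F_t=\sum_b\big(S_b^{(t)}-\bar S_b\big)W_{b,t}.\tag{5}$$

## B GLA with delimiters: proof of Theorem 1

**Proof of T1.** We have $\mathbb E\theta^A=(1+(T-1)(1-\theta))^{-1}$. The definition of $\theta$ therefore gives

$$\mathbb E[\theta^A\mid A\ge j]=Mw_j.\tag{6}$$

It also gives $(1-1/M)/(1+T/M)\le M(1-\theta)\le1$, so $w_j\le1/M$.

The residual is $r:=\beta-f^\star=\theta^A\beta-\sum_{j\le A}w_j\nu_j$. By (3) and (6), it is orthogonal to each $\mathbf 1\{A\ge j\}x_jy_j$, and hence to $f^\star$. Thus

$$\Gamma^\star=\mathbb E\langle f^\star,\beta\rangle=d(1-\mathbb E\theta^A)\ge\frac{d(T-1)}M\cdot\frac{1-1/M}{(1+T/M)^2}.$$

Together with (2), this proves T1.

**Proof of T2.** We claim that every layer $f$ with delimiters and $m$ gates satisfies

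$$|\mathbb E\langle f,r\rangle|\le C\|f\|\sqrt{mT/d}.\tag{7}$$

Apply this to $f-f^\star$, which has $m+1$ gates. It gives

$$\Gamma(f)-\Gamma^\star=2\mathbb E\langle f-f^\star,r\rangle-\|f-f^\star\|^2\le CmT/d,$$

and T2 follows from $\Gamma^\star\ge cT$.

To prove (7), take $f$ regular, condition on $A=t$, and replace $f$ by $F_t$. With $H_j=x_jx_j^\top-I$,

$$r=\Big(\theta^tI-\sum_{j\le t}w_jH_j\Big)\beta-\sum_{j\le t}w_jx_j\xi_j.$$

The normal equations for the posterior mean say that $\beta-\sigma^{-2}\sum_{i\le t}x_i\xi_i$ has mean zero given $z_1,\dots,z_t$. So in the inner product with $F_t$ we may replace $r$ by $r_1+r_2+r_3$, where

$$r_1=\sigma^{-2}\sum_{j\le t}(\theta^t-Mw_j)x_j\xi_j,\qquad r_2=-\sigma^{-2}\sum_{j\le t}w_j(|x_j|^2-d-2)x_j\xi_j,$$

$$r_3=\sum_{i<j\le t}Y_{ij},\qquad Y_{ij}=-\sigma^{-2}(w_jH_jx_i\xi_i+w_iH_ix_j\xi_j).$$

*The term $r_1$.* Let $\Pi(\beta)$ project onto the span of the $m$ vectors $\mathbb E[g_b(z_j)x_j\xi_j\mid\beta]$. By (4), $\mathbb E[\langle F_t,(I-\Pi)x_j\xi_j\rangle\mid\beta]$ is the same for all $t\ge j$, because only the summands $U_b(z_j)W_{b,j-1}$ contribute. By (6), these contributions cancel on averaging over $t$. The remaining part $\Pi r_1$ has second moment at most $tm/\sigma^2$.

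*The term $r_2$.* Its summands are independent and centered, so its second moment is at most $Ct/d$.

*The term $r_3$.* Given $\beta$, the vector $Y_{ij}$ is centered in each of $z_i,z_j$ separately. Each summand of $F_t$ either does not involve $z_j$, or involves $z_i$ only through a factor $g_b(z_i)$. So we may project $Y_{ij}$, as a function of $z_i$, onto the span of the centered gates.

For a function $\phi$ with $\mathbb E[\phi(z_i)^2\mid\beta]=1$, Bessel's inequality gives

$$|\mathbb E[\phi\, x_i\xi_i\mid\beta]|\le\sigma,\qquad \|\mathbb E[\phi H_i\mid\beta]\|_F\le\sqrt2.$$

Also $\mathbb EH_j^2=(d+1)I$. The projected $Y_{ij}$ thus has second moment at most $2m(d+3)/(\sigma^2M^2)\le Cm/d^2$. The projections for different pairs are orthogonal, so their sum has second moment at most $Cmt^2/d^2$.

Since $\mathbb EA\le T$ and $\mathbb EA^2\le2T^2\le2\kappa Td$, Cauchy–Schwarz gives (7). ∎

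## C Lower bounds without delimiters

### C.1 Memory curves are nearly polynomial

Let $\beta\sim\mathcal N(0,I_d)$, and let $z_1,\dots,z_a$ be demonstrations of $\beta$. Define

$$Qu=\mathbb E[u(\beta)\mid z_1,\dots,z_a],$$

whose adjoint is $Q^*W=\mathbb E[W\mid\beta]$. Write $u=\sum_lu_l$ for the expansion by Hermite degree, and $P_0u=\mathbb Eu$. The operator $\mathsf N=-\Delta+\beta\cdot\nabla$ multiplies $u_l$ by $l$.

**Lemma 1 (Smoothing).** If $\mathbb Eu=0$, then $\|Qu\|^2\le(a/d)\|u\|^2$. Moreover, if $1\le a<d$ and $\zeta\sim{\rm Beta}(\frac a2,\frac{d-a}2)$, then every $u\in L^2$ satisfies

$$\|Qu\|^2\le\sum_l\mathbb E[\zeta^{l/2}]\,\|u_l\|^2.$$

*Proof.* The first claim is trivial for $a=0$ or $a\ge d$. Otherwise, let $\Pi$ be the uniformly random projection onto the span of $x_1,\dots,x_a$. Revealing the noise can only increase $\|Qu\|$, so we may condition on $(\Pi,\Pi\beta)$ instead.

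Given $\Pi$, this conditional expectation preserves Hermite degree and maps the symmetric coefficient tensor of $u_l$ to its image under $\Pi^{\otimes l}$ (Janson, 1997, Ch. 4). It therefore suffices to bound the largest eigenvalue $\omega$ of $\mathbb E\Pi^{\otimes l}$ on symmetric tensors.

For $l\ge1$ we have $\Pi^{\otimes l}\preceq\Pi\otimes I$, so $\omega\le a/d$. Next, view an eigenvector as a homogeneous polynomial $h$, so that $\mathbb Eh(\Pi v)=\omega h(v)$. Choose a unit vector $v$ maximizing $|h|$ on the sphere. Then $|h(\Pi v)|\le|\Pi v|^l|h(v)|$, and so $\omega\le\mathbb E|\Pi v|^l=\mathbb E\zeta^{l/2}$. ∎

**Lemma 2 (Rank).** Let $\Phi=\sum_{b\le m}u_b\otimes W_b$ lie in a tensor product of two $L^2$ spaces. For every bounded operator $\mathcal T$ from the second space to the first,

$$\Big|\sum_b\langle u_b,\mathcal TW_b\rangle\Big|\le\sqrt m\,\|\mathcal T\|_{\rm op}\|\Phi\|.$$

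*Proof.* The left side depends only on the tensor $\Phi$. Evaluate it on a singular value decomposition, which has at most $m$ terms, and apply Cauchy–Schwarz to the singular values. ∎

**Lemma 3 (Low degree).** Let $g_1,\dots,g_m$ be regular gates, let $\lambda_b(\beta)=\mathbb E[g_b(z_1)\mid\beta]$, and let $c_b\in L^2$. Let $k\ge1$ and $t$ be integers with $2k\le t\le d/10$. For integers $0\le a<t$, put

$$\psi(a)=\sum_b\mathbb E[c_b\lambda_b^{t-a}]\;\mathbb E[\lambda_b^a],\qquad \Phi_a=\sum_b(c_b\lambda_b^{t-a})\otimes W_{b,a}.$$

Then some polynomial $p$ of degree at most $2k-2$ satisfies $p(0)=\psi(0)$ and

$$|p(a)-\psi(a)|\le\sqrt m\,\big(2^{13}t/d\big)^{k/4}\,\|\Phi_a\|\qquad(0\le a<t).$$

*Proof.* Let $R(l)=\prod_{i=1}^{k-1}(1-l/i)$, and define

$$p(a)=\sum_b\mathbb E\big[c_b\lambda_b^{t-a}\,R(\mathsf N)(\lambda_b^a)\big].$$

Each $\lambda_b$ has bounded derivatives of all orders, and $R(\mathsf N)$ is a differential operator of order $2k-2$ with polynomial coefficients. By the chain rule,

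$$\lambda_b^{t-a}R(\mathsf N)(\lambda_b^a)=\sum_{i=0}^{2k-2}a(a-1)\cdots(a-i+1)\,\lambda_b^{t-i}J_{b,i},$$

where the functions $J_{b,i}$ have polynomial growth and do not depend on $a$. So $p$ is a polynomial of the stated degree. Since $R(\mathsf N)1=1$, we have $p(0)=\psi(0)$.

For $a\ge1$ we have $\lambda_b^a=Q^*W_{b,a}$, and hence

$$p(a)-\psi(a)=\sum_b\langle c_b\lambda_b^{t-a},\mathcal TW_{b,a}\rangle,\qquad \mathcal T=(R(\mathsf N)-P_0)Q^*.$$

The operator $R(\mathsf N)-P_0$ vanishes on degrees below $k$. On degree $l\ge k$ it is multiplication by $\pm\binom{l-1}{k-1}$. By Lemma 1,

$$\|\mathcal T\|_{\rm op}^2\le\sup_{l\ge k}\binom{l-1}{k-1}^2\mathbb E\zeta^{l/2}.$$

Put $q=\zeta^{1/4}$. The negative binomial probability $\binom{l-1}{k-1}q^{l-k}(1-q)^k$ is at most $1$, and $1-q\ge(1-\zeta)/4$. Therefore

$$\|\mathcal T\|_{\rm op}^2\le\mathbb E\Big(\frac q{1-q}\Big)^{2k}\le16^k\big(\mathbb E\zeta^k\big)^{1/2}\big(\mathbb E(1-\zeta)^{-4k}\big)^{1/2}.$$

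Since $a+2k\le2t$ and $a+8k\le d/2$, the beta moments satisfy

$$\mathbb E\zeta^k=\prod_{i=0}^{k-1}\frac{a+2i}{d+2i}\le\Big(\frac{2t}d\Big)^k,\qquad \mathbb E(1-\zeta)^{-4k}=\prod_{i=1}^{4k}\frac{d-2i}{d-a-2i}\le2^{4k}.$$

Thus $\|\mathcal T\|_{\rm op}^2\le(2^{13}t/d)^{k/2}$, and Lemma 2 completes the proof. ∎

We also need a classical inequality. Every polynomial $p$ of degree less than $n\le t$ satisfies

$$p(0)^2\le\frac{n^2}t\sum_{a=0}^{t-1}p(a)^2.\tag{8}$$

Indeed, the orthonormal polynomials $p_j$ for counting measure on $\{0,\dots,t-1\}$ satisfy $p_j(0)^2=\frac{2j+1}t\prod_{i=1}^j\frac{t-i}{t+i}$ (Szegő, 1975, §2.8). Expanding $p$ in this basis and applying Cauchy–Schwarz gives (8).

### C.2 Proof of Theorem 2

By T1, choose $\gamma=\gamma(\kappa)\in(0,1)$ with $\Gamma^\star\ge2\gamma T$. If $\Gamma_m^{\rm wo}\le\Gamma_m^{\rm del}/2$, there is nothing to prove. Otherwise it suffices to consider regular layers $f$ without delimiters that satisfy $\Gamma(f)\ge\gamma T$. For these,

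$$\|f\|\le2\sqrt T,\qquad \mathbb E\langle f,\beta\rangle\ge\gamma T/2.$$

**Step 1: Resetting.** Let $\bar f=F_A$, as in (4). This is a layer with delimiters and $m$ gates, obtained by setting $g_b(\diamond)=0$ and $U_b(\diamond)=\bar S_b$. Since $f-\bar f$ is orthogonal to $\bar f-\beta$,

$$\Gamma_m^{\rm del}\ge\Gamma(\bar f)=\Gamma(f)+I,\qquad I:=\|f-\bar f\|^2.$$

As $\Gamma_m^{\rm del}\le T$, it suffices to prove $I\ge cT/k_m^2$.

**Step 2: Choosing a window.** For $0\le a<t\le T/2$, define two events in terms of $s_0,\dots,s_t$:

- $E_{a,t}$ is the event that only $s_a$ equals $1$. Its probability is at least $\rho/2$.
- $E'_{a,t}$ is the event that only $s_a$ and $s_t$ equal $1$. Its probability is at least $\rho^2/2$.

Let $I_{a,t}$ and $I'_{a,t}$ be the conditional means of $|f-\bar f|^2$ on these events. Let $\varphi_t^2=\mathbb E[|F_t|^2\mid A=t]$. Disjointness and $\|\bar f\|\le\|f\|$ give

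$$\sum_{a<t}I_{a,t}\le2TI,\qquad \sum_{t\le T/2}\sum_{a<t}I'_{a,t}\le2T^2I,\qquad \sum_{t\le T/2}\varphi_t^2\le8T^2.\tag{9}$$

On both events $\bar f=F_a$, and $(z_1,\dots,z_t)$ has the same law. On $E'_{a,t}$, the conditional mean of $f-\bar f$ given $z_1,\dots,z_t$ is $F_t-F_a$. Writing $f-F_t=(f-F_a)-(F_t-F_a)$, we obtain

$$N_{a,t}^2:=\mathbb E\big[|f-F_t|^2\mid E_{a,t}\big]\le2I_{a,t}+2I'_{a,t}.$$

Fix $\delta_1=\min\{\gamma/16,\;2^{-13}/(2\kappa+1)\}$. Draw an integer $t\in[\delta_0T,\delta_1T]$ with probability proportional to $1/t$. We choose $\delta_0=\delta_0(\kappa)$ small, and then $T_0$ large, so that the normalizer $H=\sum1/t$ satisfies $24/H\le(\gamma/8)^2$.

By (9), the means of $t\varphi_t^2$ and $\sum_aI'_{a,t}$ are at most $8T^2/H$ and $2TI/(H\delta_0)$. By Markov's inequality, some $t$ makes both quantities at most three times these bounds. Fix this $t$. Then

$$\sqrt t\,\varphi_t\le\frac{\gamma T}8,\qquad \sum_{a<t}N_{a,t}^2\le CTI,\qquad \frac{2^{13}t}d\le\frac1D.\tag{10}$$

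**Step 3: The memory curve.** Let $e(\beta)=\beta\,\mathbf 1\{|\beta|\le2\sqrt d\}$. This function is centered, $\|e\|^2\le d$, and $\|\beta-e(\beta)\|\le C$. Applying Lemma 1 to each coordinate gives

$$\big\|\mathbb E[e(\beta)\mid n\text{ demonstrations of }\beta]\big\|^2\le n.\tag{11}$$

Define

$$\psi(a)=\mathbb E\big[\langle f-F_t,e(\beta_{t+1})\rangle\mid E_{a,t}\big].$$

On $E_{a,t}$, the tokens $z_{a+1},\dots,z_t$ have task $\beta_{t+1}$, while $z_1,\dots,z_a$ have an independent task. By (5), $\psi$ has the form in Lemma 3, with

$$c_b(\beta')=\mathbb E\big[\langle S_b^{(t)}-\bar S_b,e(\beta')\rangle\mid\beta_{t+1}=\beta'\big].$$

Moreover, $\Phi_a$ is the conditional mean of $\langle f-F_t,e(\beta_{t+1})\rangle$ on $E_{a,t}$, given $(\beta_{t+1},z_1,\dots,z_a)$. The segment containing $z_{t+1}$ has expected length at most $t+T$ on this event. Using $|e|\le2\sqrt d$ for the first bound below and (11) for the second, we get

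$$\|\Phi_a\|\le2\sqrt d\,N_{a,t},\qquad |\psi(a)|\le\sqrt{2T}\,N_{a,t}.\tag{12}$$

**Step 4: The curve starts high.** The joint law of $\beta_{t+1}$ and all demonstrations is the same on $E_{0,t}$ as on $\{A>t\}$. Hence

$$\psi(0)=\mathbb E[\langle f-F_t,e(\beta)\rangle\mid A>t].$$

By (11),

$$\big|\mathbb E[\langle f,e(\beta)\rangle;A\le t]\big|\le\|f\|\,\big(\mathbb E[A;A\le t]\big)^{1/2}\le2t.$$

It follows that

$$\mathbb E[\langle f,e(\beta)\rangle;A>t]\ge\gamma T/2-C\sqrt T-2t\ge\gamma T/4.$$

The conditional mean given $A>t$ is at least as large. By (10) and (11), the contribution of $F_t$ is at most $\sqrt t\,\varphi_t\le\gamma T/8$ in absolute value. Thus

$$\psi(0)\ge\gamma T/8.\tag{13}$$

**Step 5: The curve cannot fall quickly.** Let $k=\lceil2k_m\rceil$, so that $D^{k/4}\ge\sqrt{mD}$.

Suppose first that $2k\le t$. By Lemma 3, (10) and (12),

$$|p(a)-\psi(a)|\le2\sqrt{d/D}\,N_{a,t}\le2\sqrt T\,N_{a,t}.$$

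Hence $|p(a)|\le4\sqrt T\,N_{a,t}$. Now (8), (10) and (13) give

$$\Big(\frac{\gamma T}8\Big)^2\le p(0)^2\le\frac{4k^2}t\cdot16T\sum_{a<t}N_{a,t}^2\le Ck^2TI.$$

Thus $I\ge cT/k^2$.

If $2k>t$, then (10), (12) and (13) at $a=0$ give $I\ge c$. Since $k^2>\delta_0T/2$, we again have $I\ge cT/k^2$. As $k\le3k_m$, the theorem follows. ∎

### C.3 Proof of Theorem 3

Let

$$f^{(1)}=\frac1M\sum_{j\le A}x_jy_j,\qquad f^{(2)}=\frac1M\sum_{j\ge1}(1-\rho)^jx_jy_j.$$

By (3), $\Gamma(f^{(1)})=d(T-1)/M-O(T^2/d)$. So (2) gives $\|f^{(1)}-f^B\|^2=o(T)$. Similarly, $\|f^{(2)}\|^2=(\frac12+o(1))\Gamma^B$. For $\|f\|\le2\sqrt T$, it follows that

$$\Gamma(f)=\|f^{(2)}\|^2-\|f-f^{(2)}\|^2+2\mathbb E\langle f,f^{(1)}-f^{(2)}\rangle+o(T).$$

It suffices to show that the inner product is $o(T)$, uniformly over regular layers with $m$ gates and $\|f\|\le2\sqrt T$. Applying this also to the one-gate layer $f^{(2)}$ gives attainability.

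Write $f^{(1)}-f^{(2)}=M^{-1}\sum_j\chi_jx_jy_j$, where $\chi_j=\mathbf 1\{A\ge j\}-\mathbb P(A\ge j)$ and $\|\chi_j\|^2\le e^{-j/T}$. Let $\Pi(\beta_j)$ project onto the span of the $m$ vectors $\mathbb E[g_b(z_j)\nu_j\mid\beta_j]$. Put

$$\tilde\nu_j=(I-\Pi(\beta_j))\nu_j\,\mathbf 1\{|\beta_j|^2\le4d\}.$$

Fix $L$. Replace $x_jy_j$ by $\tilde\nu_j$ and drop the terms $j>LT$. By (3), the change has squared norm at most

$$C\big(T^2/d+mT/d+Te^{-L}\big)+o(T).$$

Let $B_j$ be the conditional mean of $\langle f,\tilde\nu_j\rangle$ given the pattern, the tasks and $z_1,\dots,z_{j-1}$. By the choice of $\Pi$, only the $j$th term of (1) contributes. So $B_j=\sum_bc_b(\beta_j)W_{b,j-1}$ for some $c_b\in L^2$. The vectors $B_j\tilde\nu_j$ are orthogonal, and therefore

$$\sum_{j\le LT}\|B_j\|^2=\mathbb E\Big\langle f,\sum_{j\le LT}B_j\tilde\nu_j\Big\rangle\le Cd\,\|f\|\Big(\sum_{j\le LT}\|B_j\|^2\Big)^{1/2}.$$

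Hence $\sum_{j\le LT}\|B_j\|^2\le Cd^2T$.

Fix $j\le LT$, and let $\mu_i=\mathbb E[B_j\mid A\ge i]$. For $i<j$,

$$\mu_i-\mu_{i+1}=\rho\big(\mathbb E[B_j\mid A=i]-\mathbb E[B_j\mid A>i]\big).$$

The two conditional laws differ only in whether the task of $z_1,\dots,z_i$ is independent of $\beta_{i+1}$ or equal to it. Average over the older variables given $\beta_{i+1}$, and apply Lemma 2 with $\mathcal T=(\mathrm{Id}-P_0)Q^*$. Its norm is at most $\sqrt{i/d}$ by Lemma 1. This gives

$$|\mu_i-\mu_{i+1}|\le\rho\sqrt{mi/d}\;\mathbb E[B_j^2\mid A=i]^{1/2}.$$

Sum over $i<j$, using $\mathbb P(A=i)\ge c_L\rho$, to get

$$|\mathbb E\chi_jB_j|\le|\mu_j-\mu_0|\le C_L\sqrt{mT/d}\,\|B_j\|.$$

Hence $M^{-1}\sum_{j\le LT}|\mathbb E\chi_jB_j|\le C_LT\sqrt{mT/d}=o(T)$. Letting $L\to\infty$ completes the proof. ∎

## D Constructions without delimiters

We use Gaussian hypercontractivity: a polynomial $X$ of degree at most $r$ in Gaussian variables, or an $L^2$ limit of such polynomials, satisfies $\|X\|_p\le(p-1)^{r/2}\|X\|$ for $p\ge2$ (Janson, 1997, Ch. 5).

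**Lemma 4 (Estimating purity).** Let $0\le a_l\le\eta$ be deterministic weights summing to $1$. Define

$$\pi=\sum_{\text{segments }J}\Big(\sum_{l\in J}a_l\Big)^2,\qquad \hat\pi=\frac1d\sum_{l\ne l'}a_la_{l'}\langle x_ly_l,x_{l'}y_{l'}\rangle.$$

Given the pattern, $\|\hat\pi-\pi\|_p\le C_p(d^{-1/2}+\eta\sqrt d)$.

*Proof.* Substitute $x_ly_l=\beta_l+\nu_l$. Since $\sum_la_l\beta_l\sim\mathcal N(0,\pi I)$, the terms containing no $\nu$ sum to $\pi$ up to an $L^2$ error of $C(d^{-1/2}+\eta)$. By (3), the terms containing one $\nu$ have total second moment at most $C\eta$, and those containing two have total second moment at most $Cd\eta^2$. Now use $2\sqrt\eta\le d^{-1/2}+\eta\sqrt d$ and hypercontractivity in degree $6$. ∎

### D.1 Proof of Theorem 4

For $n\ge0$, write $t=n/T$ and $v=e^{-t/4}$. For multipliers $\omega_n$ depending on the pattern, the tasks and $z_1,\dots,z_n$, put

$$f[\omega]=\sum_{n\ge0}w_{n+1}\omega_nx_{n+1}y_{n+1}.$$

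Split $xy=\beta+\nu$. Use Cauchy–Schwarz with weights $v$ on the first part and orthogonality on the second. This gives

$$\|f[\omega]\|^2\le C\sum_nv^{-1}\,\mathbb E\big[\omega_n^2(1+|\beta_{n+1}|^2/d)\big].\tag{14}$$

Call a change of output *negligible* if its squared norm is at most $CT/K^4$. By (2), such a change to an output of norm $O(\sqrt T)$ alters the gain by at most $CT/K^2$. Constants below do not depend on $K$.

**Step 1: An ideal test.** Let $\pi_n$ and $\hat\pi_n$ be as in Lemma 4, for uniform weights on $z_1,\dots,z_n$. Set $\pi_0=\hat\pi_0=1$ and $q_n=1-\pi_n$.

With $\mathsf T_r$ the Chebyshev polynomial, let

$$\mathsf F_r(q)=\frac{1-\mathsf T_r(1-2q)}{2r^2q}.$$

This Fejér polynomial has degree $r-1$ and $\mathsf F_r(0)=1$. On $[0,1]$ it satisfies $0\le\mathsf F_r(q)\le\min\{1,1/(r^2q)\}$. The absolute values of its coefficients sum to at most $\mathsf T_r(3)\le6^r$. Define

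$$r(t)=1+\lfloor K\min\{\sqrt t,1/t\}\rfloor,\qquad L=6\log K,\qquad \omega_n^\circ=\mathbf 1\{t\le L\}\,\mathsf F_{r(t)}(q_n).$$

If $A>n$, then $q_n=0$. So by (14), the part of $f[\omega^\circ]$ with $n<A$ differs from $f^\star$ by squared norm at most $CTe^{-3L/4}$, which is negligible. Given the pattern, the part with $n\ge A$ is centered and independent of the query task and its demonstrations. It lowers the gain by exactly its squared norm, which we now bound.

If $0<q_n\le u\le1/4$, one segment occupies at least a fraction $1-u$ of the window. So the window contains a switch, and all its switches lie within $un$ of an end. Hence

$$\mathbb P(0<q_n\le u)\le Cute^{-t/2}.$$

Also $\mathbb P(q_n>0)\le\min\{t,1\}$ and $\mathbb P(q_n=0,A\le n)\le C\rho e^{-t}$. Integrating the bound on $\mathsf F_r^2$ against these estimates, (14) bounds the squared norm by

$$C\sum_{n\le LT}e^{t/4}\Big[\rho e^{-t}+\frac{te^{-t/2}}{r(t)^2}+\frac{\min\{t,1\}}{r(t)^4}\Big]\le C+\frac{CT}{K^2}.$$

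Here we used $r(t)\ge K\min\{\sqrt t,1/t\}$ and $L^4e^{L/4}\le CK^2$. Thus $\Gamma(f[\omega^\circ])\ge\Gamma^\star-CT/K^2$ for large $d$.

**Step 2: Approximating the time profile.** Expanding in powers of $\pi_n$, write

$$\omega_n^\circ=v\sum_{i=0}^Ka_i(v)\,(vt^2\pi_n)^i.$$

The functions $a_i$ do not depend on $d$. They vanish unless $t\le L$ and $i\le K\min\{\sqrt t,1/t\}$. On that range $v^{-1}(vt^2)^{-i}\le e^{CK}$, so $|a_i|\le e^{CK}$. Each $a_i$ has $O(K)$ monotone pieces, so its total variation is also at most $e^{CK}$.

Let $\tilde a_i$ be the Bernstein polynomial of degree $N_1$ of a right-continuous version of $a_i$. For a unit step function, Chebyshev's inequality bounds the $L^1[0,1]$ error of Bernstein approximation by $2/\sqrt{N_1}$. By superposition,

$$|\tilde a_i|\le e^{CK},\qquad \int_0^1(a_i-\tilde a_i)^2\,dv\le e^{CK}/\sqrt{N_1}.$$

We have $vt^2\pi_n\le9$, and $T^{-1}\sum_nv\,h(v)\to4\int_0^1h$ for bounded piecewise continuous $h$. By (14), replacing $a_i$ by $\tilde a_i$ is negligible for some $N_1\le e^{CK}$ and all large $d$.

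**Step 3: Estimating purity.** Let $V_n=vt^2\hat\pi_n$. By Lemma 4,

$$\|V_n-vt^2\pi_n\|_p\le C_pv\big(t^2/\sqrt d+t\sqrt d/T\big),$$

which tends to zero uniformly in $n$. Replacing $vt^2\pi_n$ by $V_n$ is therefore negligible for large $d$.

**Step 4: Sampling directions.** For $u\sim\mathcal N(0,I/d)$, put $h_u(z)=\langle u,x\rangle y$ and

$$V_n(u)=\frac v{T^2}\sum_{l\ne l'\le n}h_u(z_l)h_u(z_{l'}).$$

Then $\mathbb E_uV_n(u)=V_n$. For a symmetric matrix $B$, the $L^2$ norm of $u^\top Bu$ is at most $\sqrt3/d$ times the nuclear norm of $B$. Hence

$$\big(\mathbb E_uV_n(u)^2\big)^{1/2}\le\Lambda_n:=\sqrt3\Big(|V_n|+\frac{2v}{dT^2}\sum_{l\le n}|x_ly_l|^2\Big).$$

Given the pattern, the last sum has mean at most $Cnd^2$ and standard deviation at most $C(\sqrt n\,d^2+nd^{3/2})$. By hypercontractivity and Step 3, $\|\Lambda_n\|_{4K}\le CD$ for all $n$, once $d$ is large in terms of $K$.

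Draw independent directions $u_{j,s}$ for $j\le N_2$ and $s\le K$. Replace $V_n^i$ by the unbiased estimate

$$\frac1{N_2}\sum_{j\le N_2}\prod_{s\le i}V_n(u_{j,s}).$$

Its variance over the directions is at most $\Lambda_n^{2i}/N_2$. By (14) and Cauchy–Schwarz, the expected squared change of output is at most $TD^{CK}/N_2$. So the change is negligible for some $N_2\le D^{CK}$ and some fixed choice of directions.

**Step 5: Realization by gates.** Now fix $d$. For bounded $h$,

$$\sum_{l\ne l'\le n}h(z_l)h(z_{l'})=\lim_{\epsilon\to0}\epsilon^{-2}\Big[\prod_{l\le n}(1+\epsilon h(z_l))-2+\prod_{l\le n}(1-\epsilon h(z_l))\Big].$$

Clip each $h_{u_{j,s}}$ at a large level and apply this identity to each factor. The output becomes a limit of layers (1) in which each $U_b(z)$ is a multiple of $xy$ and the gates are

$$g(z)=\theta\,e^{-\ell/(4T)}\prod_{s\le K}\big(1+\epsilon_sh_{u_{j,s}}(z)\big).$$

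Here $1\le\ell\le N_1+K+1$, $j\le N_2$, and $\epsilon_s\in\{0,\pm\epsilon\}$. For small $\epsilon$ these gates lie in $(0,1)$.

The weights decay geometrically, so dominated convergence gives $L^2$ convergence as $\epsilon\to0$ and then as the clipping level grows. The number of gates is at most $(N_1+K+1)N_23^K\le D^{CK}$. Since $\Gamma^\star\ge cT$, the theorem follows. ∎

### D.2 Proof of Theorem 5

Constants here may depend on $\delta$, and we may assume $d$ is large. Let $\eta=d^{-(1+\delta)/2}$ and $a_l=\eta(1-\eta)^l$. With the constant gates $1-\eta$ and $(1-\eta)^2$, the first layer outputs at lag $i$

$$o_i=\sum_{l\ge0}a_lx_{i+l}y_{i+l},\qquad o_i'=\sum_{l\ge0}a_l^2|x_{i+l}y_{i+l}|^2.$$

Then $\hat\pi_i=(|o_i|^2-o'_i)/d$ is the statistic of Lemma 4. Its purity $\pi_i$ satisfies $\|\hat\pi_i-\pi_i\|_p\le C_pd^{-\delta/2}$, given the pattern.

The second layer writes $(1-\theta)x_iy_i$ and uses the gate $\theta\,\mathbf 1\{\hat\pi_i>3/4\}$. Its output is

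$$f=\sum_{j\le N}w_jx_jy_j,\qquad N=\min\{i\ge1:\hat\pi_i\le3/4\}.$$

Call a segment *long* if it has at least $\ell=\lceil3/\eta\rceil$ demonstrations. Then $\mathbb P(A<\ell)\le\ell/T\le4d^{-\delta/2}$. Let $A'$ be the lag of the oldest demonstration in the most recent long segment. Wald's identity gives $\mathbb E[A'\mid A<\ell]\le CT$, and hence $\mathbb EA'\le CT$.

Let $\mathcal G$ be the event that $|\hat\pi_i-\pi_i|\le0.1$ for all $i\le A'$. A union bound given the pattern, with $p$ large, shows that $\mathbb P(\mathcal G^c)\le Cd^{-10}$.

At the $n$th demonstration of a segment, in order of arrival, that segment carries weight $1-(1-\eta)^n$. For $n\ge\ell$, the purity therefore exceeds $0.9$. In a long segment, some $n<\ell$ gives a weight within $\eta$ of $1/2$, and there the purity is below $0.6$. So on $\mathcal G$ we have $N\le A'$. If also $A\ge\ell$, then $A-\ell<N\le A$.

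Given the pattern, the largest partial sum of $w_jx_jy_j$ over any $n$ consecutive lags has second moment at most $Cn$. This follows from the triangle inequality for the $\beta_j$ and Doob's inequality for the $\nu_j$, using $w_j\le1/M$ and $\sum_jw_j=1$. On $\mathcal G^c$, we use instead $\|\sum_jw_j|x_jy_j|\|_4\le Cd$. Altogether,

$$\|f-f^\star\|^2\le C\ell+C\,\mathbb E[A';A<\ell]+Cd^2\,\mathbb P(\mathcal G^c)^{1/2}\le CTd^{-\delta/2}.$$

By (2), $\Gamma(f)\ge\Gamma^\star-CTd^{-\delta/4}$. The bound $\Gamma^\star\ge cT$ completes the proof. ∎
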